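\documentclass[leqno,12pt]{article}

\usepackage{amsmath, amsthm, amsfonts, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ve}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}

\title{The maximal time of feedback exact controllability for the semilinear diffusion equation with controller in coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $y_t-\Delta(uy)+f(x,y)=0$ in a bounded $C^2$ domain. The control is the bounded coefficient $u\ge0$, and $f$ is continuous and nondecreasing in $y$, with $0\le f(x,y)\le\alpha_0y$. Assume that the bounded states $y_0,y_1$ and the Green potential of $y_0-y_1$ are bounded below by a positive multiple of the distance to the boundary. We give a variational formula for a time $T^*\in(0,\infty]$ with the following property. For every $T<T^*$, a Heaviside feedback with a moving threshold and a large gain steers $y_0$, and all nearby nonnegative states, exactly to $y_1$ at time $T$. For $T>T^*$, no control steers $y_0$ to $y_1$. The time $T^*$ depends on $f$ only through its convex envelope. Without the lower bound on $y_1\ge0$, the target is reachable for $T<T^*$ if and only if an associated obstacle problem has a finite extinction time.
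\end{abstract}

\section{Introduction}\label{s1}

This paper concerns the controlled equation
\begin{equation}\label{state}
\begin{array}{ll}
y_t-\Delta(uy)+f(x,y)=0&\mbox{in }Q=(0,T)\times\Omega,\\[1mm]
y(0,x)=y_0(x)&\mbox{in }\Omega,\\[1mm]
uy=0&\mbox{on }(0,T)\times\partial\Omega.
\end{array}
\end{equation}
The set $\Omega\subset\mathbb R^d$, $d\ge1$, is bounded, open, connected and of class $C^2$. The absorption $f\ge0$ is nondecreasing in $y$ and grows at most linearly. The control $u$ ranges over
$$\mathcal U=\{u\in L^\infty(Q);\ u\ge0\}.$$
The boundary condition is imposed on the quantity under the Laplacian, and it reduces to $y=0$ when $u$ stays away from zero. We study the following problem.
\begin{itemize}
\item[(P)] {\it For bounded states $y_0,y_1\ge0$ and a time $T>0$, find $u\in\mathcal U$ for which \eqref{state} has a solution with $y(T)=y_1$.}
\end{itemize}

Let $H$ be the Heaviside graph: $H(r)=0$ for $r<0$, $H(0)=[0,1]$, and $H(r)=1$ for $r>0$. For $f\equiv0$, the feedback $u\in aH(y-y_1)$ gives a model of self-organized criticality, whose finite time convergence to $y_1$ was studied by Barbu \cite{B13,B18}. Hrinca \cite[Theorem 2.2]{H} states that the same feedback solves (P) for the semilinear equation when $y_0\ge y_1\ge\alpha>0$, for any gain $a>0$ and at an explicit time.

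That statement needs a correction. It also assumes $y_0,y_1\in H^1_0(\Omega)$, which is incompatible with the lower bound, and it fails if this assumption is dropped. Take $f(x,r)=r$, $y_0=2$, $y_1=1$, and let $G=(-\Delta)^{-1}$ with Dirichlet conditions. Applying $G$ to \eqref{state} gives $Gy(T)\le e^{-T}Gy_0$ for every control, so $T\le\log2$. The time given in \cite{H} tends to infinity as $a\to0$. Thus absorption can impose a deadline, after which no control reaches the target.

We determine this deadline for all the nonlinearities considered in \cite{H}. At every earlier time, we solve (P) by a feedback
\begin{equation}\label{fb}
u(t,x)\in aH\big(y(t,x)-\theta(t,x)\big)
\end{equation}
with a suitable threshold $\theta$ and a large gain $a$. The condition $y_0\ge y_1$ is replaced by $G(y_0-y_1)\ge\kappa\,G1$ for some $\kappa>0$. This is necessary when $y_0\not\equiv0$ and $f(x,r)>0$ for $r>0$. The condition $y_1\ge\alpha$ is replaced by finite time extinction for an obstacle problem. This is necessary when $y_0\ge\alpha\,G1$ for some $\alpha>0$. The deadline depends only on the convex envelope of $f(x,\cdot)$. For instance, if $f(r)=r/(1+r)$, the state $2$ can be steered to the state $1$ at every time $T>0$, although with $u=0$ it lies below $1$ after time $1+\log2$.

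For $f\equiv0$, problem (P) is a form of the Skorokhod embedding problem in bounded time; see \cite{AHS}. The ordering of states by their potentials comes from that theory \cite{R71}. So does our obstacle problem, which describes Root's embedding, the fastest one \cite{Root,R76,CW,GOZ}. In that linear setting time can be rescaled freely and there is no deadline. Multiplicative controls in the reaction term \cite{K} lead to a different problem. To our knowledge, the set of times at which (P) is solvable has not been determined before for nonlinear $f$.

The proof uses several classical ideas: sliding mode control \cite{U}, recovery of a diffusion coefficient from a prescribed curve of states \cite{D}, convexification by fast oscillations \cite{ET}, duality with superharmonic functions (compare \cite{GKP}), and the dual method for uniqueness in degenerate diffusion \cite[Chapter 6]{V}.

\bigskip\noindent{\bf Notation.} The norm of $L^p$ is $|\cdot|_p$, and $L^p_+$ is its cone of nonnegative elements. We write $f(y)$ for $f(\cdot,y)$. The Green operator $G$ acts on $L^1(\Omega)$, and $-\Delta U=g$ means $U=Gg$. We set
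$$\rho=G1.$$
This function is comparable to ${\rm dist}(\cdot,\partial\Omega)$. We write
$$p\succ q\quad\mbox{if}\quad G(p-q)\ge\kappa\rho\ \mbox{ for some }\kappa>0,$$
and call such a $\kappa$ a margin. The cone of nonnegative superharmonic functions in $L^1(\Omega)$ is $\cS$; no boundary condition is imposed on them. Finally,
$$\cW=H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2(\Omega)\cap H^1_0(\Omega))\subset C([0,T];H^1_0(\Omega)).$$

\section{The main result}\label{s2}

As in \cite{H}, the function $f(x,r)$ is measurable in $x$, is continuous and nondecreasing in $r\ge0$, and satisfies
\begin{equation}\label{hyp}
0\le f(x,r)\le\alpha_0r,\qquad r\ge0,
\end{equation}
with a constant $\alpha_0\ge0$. These hypotheses are in force in all that follows.

\begin{definition}\label{def}\rm
Let $u\in\mathcal U$ and $y_0\in L^\infty_+(\Omega)$. A {\it solution} of \eqref{state} is a function $y\in L^1_+(Q)$ such that
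\begin{equation}\label{sol}
Gy(t)+\int_0^t\big(uy+Gf(y)\big)ds=Gy_0\quad\mbox{for a.e. }t\in(0,T).
\end{equation}
We say that $y(T)=y_1$ if \eqref{sol} holds for $t=T$ with $y_1$ in place of $y(t)$. A {\it closed loop solution} is a solution for some $u$ which satisfies \eqref{fb} a.e.\ in $Q$.
\end{definition}

We use weak solutions instead of the mild solutions of \cite{H} because the threshold is only assumed measurable in time. Two numbers will decide whether (P) is solvable.

The first depends only on the target. Let $V$ solve the obstacle problem
\begin{equation}\label{obs}
V_t-\Delta V+y_1H(V)\ni0\ \mbox{ in }(0,\infty)\times\Omega,\qquad V=0\ \mbox{ on }\partial\Omega,
\end{equation}
with $V(0)=\rho$, and put
$$\tau(y_1)=\inf\{t>0;\ V(t)=0\}\in(0,\infty].$$
If $y_1\ge\alpha\rho$ with $\alpha>0$, then $\tau(y_1)\le1/\alpha$ (Lemma \ref{lobs}). Extinction criteria for much more degenerate coefficients can be found in \cite{BD}.

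The second number is the deadline. For $s\ge0$ and $\sigma\in\mathbb R$, let
\begin{equation}\label{F}
F(x,s,\sigma)=\sup_{r\ge0}\{\sigma r-sf(x,r)\}\in[0,\infty].
\end{equation}
Let $\cS_T$ be the set of continuous, piecewise affine maps $\phi:[0,T]\to\cS$. Define
\begin{align}
J_T(\phi)&=\int_\Omega\big(y_0\phi(0)-y_1\phi(T)\big)dx+\int_0^T\!\!\int_\Omega F(x,\phi,\phi_t)\,dx\,dt,\label{J}\\
m(T)&=\inf\Big\{J_T(\phi);\ \phi\in\cS_T,\ \int_\Omega\phi(T)\,dx=1\Big\},\\
T^*&=\sup\{T>0;\ m(T)>0\},\qquad\sup\emptyset=0.\label{Tstar}
\end{align}
Let $\check f(x,\cdot)$ be the greatest convex minorant of $f(x,\cdot)$ on $[0,\infty)$. The two functions have the same affine minorants. Hence $F$ and $T^*$ do not change when $f$ is replaced by $\check f$.

\begin{theorem}\label{main}
Let $y_0,y_1\in L^\infty_+(\Omega)$.
\begin{itemize}
\item[\rm(i)] For all $T,a>0$ and $\theta\in L^\infty_+(Q)$ there is exactly one closed loop solution $y$. It belongs to $L^2(Q)\cap C([0,T];H^{-1}(\Omega))$.
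\item[\rm(ii)] $T^*>0$ if and only if $y_0\succ y_1$.
\item[\rm(iii)] Let $\tau(y_1)<\infty$, $0<T<T^*$ and $M\ge\max\{1,|y_0|_\infty\}$. There are $\theta\in L^\infty_+(Q)$ and $a_0,\ve>0$ such that, for every $a\ge a_0$ and every initial state $\tilde y_0$ with
\begin{equation}\label{class}
0\le\tilde y_0\le M,\qquad G\tilde y_0\ge Gy_0-\ve\rho,
\end{equation}
the closed loop solution starting from $\tilde y_0$ satisfies $y(T)=y_1$.
\item[\rm(iv)] Suppose that some $u\in\mathcal U$ solves {\rm(P)} at time $T$. If $y_0\succ y_1$, or if $y_0\not\equiv0$ and $f(x,r)>0$ for all $r>0$ and a.e.\ $x$, then $T\le T^*$. If $y_0\ge\alpha\rho$ with $\alpha>0$, then
$$\tau(y_1)\le|u|_\infty T+\alpha^{-1}e^{\alpha_0T}.$$
\end{itemize}
\end{theorem}

Suppose, then, that $y_0\ge\alpha\rho$, and that either $y_0\succ y_1$ or $f(x,r)>0$ for $r>0$. For every $T\ne T^*$ we obtain
$$\mbox{(P) is solvable at time }T\quad\Longleftrightarrow\quad T<T^*\ \mbox{ and }\ \tau(y_1)<\infty,$$
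and whenever (P) is solvable, the feedback \eqref{fb} solves it. If $y_0\ge y_1\ge\alpha>0$ and $y_0\not\equiv y_1$, then $y_0\succ y_1$ by Hopf's lemma, and $\tau(y_1)<\infty$. So, under the order assumptions of \cite{H} and for distinct states, the set of admissible times is $(0,T^*)$ or $(0,T^*]$.

The threshold in (iii) comes from a separation argument, and $a_0$ is not explicit. For short times, the gain is explicit and the threshold does not depend on the initial state.

\begin{theorem}\label{short}
Let $0<\kappa\le1\le M$, $0\le y_1\le M$, $\tau(y_1)<\infty$, and let $T>0$ satisfy $4M\alpha_0T\le\kappa$. There is $\theta\in L^\infty_+(Q)$ such that, if
$$aT\ge\max\{2\tau(y_1),\ 6M|\rho|_\infty/\kappa\},$$
then the closed loop solution satisfies $y(T)=y_1$ for every $y_0$ with $0\le y_0\le M$ and $G(y_0-y_1)\ge\kappa\rho$.
\end{theorem}

For $f\equiv0$ one may take $\alpha_0=0$, so every gain $a>0$ is allowed once $T$ is large enough. The next result computes the deadline in two cases.

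\begin{theorem}\label{formula}
Let $y_0,y_1\in L^\infty_+(\Omega)$, $y_0\succ y_1$ and $y_1\not\equiv0$.
\begin{itemize}
\item[\rm(a)] Suppose that, for a constant $c\ge0$ and a.e.\ $x$, we have $f(x,r)\ge cr$ for all $r\ge0$ and $\liminf_{r\to\infty}f(x,r)/r=c$. (This covers every concave $f=f(r)$.) Then
$$T^*=\frac1c\,\log\inf_\Omega\frac{Gy_0}{Gy_1}\ \mbox{ if }c>0,\qquad T^*=\infty\ \mbox{ if }c=0.$$
\item[\rm(b)] Suppose that $f=f(r)$ and that at least one of $y_0,y_1$ is constant. Then
$$T^*=\int_{s_1}^{s_0}\frac{dr}{\check f(r)},\qquad s_0=\inf_\Omega\frac{Gy_0}\rho,\quad s_1=\sup_\Omega\frac{Gy_1}\rho.$$
\end{itemize}
\end{theorem}

\begin{remark}\rm
Theorem \ref{main} does not decide the time $T=T^*$, and both answers occur. Let $y_0=2$ and $y_1=1$. Then $T^*=\log2$ both for $f=r$ and for $f=r+r/(1+r)$. In the first case, $u=0$ reaches $y_1$ at time $T^*$. In the second, every solution satisfies
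$$e^TGy(T)\le Gy_0-\int_0^Te^t\,G\Big(\frac y{1+y}\Big)dt<Gy_0,$$
so $y_1$ is not reached at time $T^*$. The theorem also leaves aside the case where $y_0\not\succ y_1$ and $f$ has zeros with $r>0$. There, by \eqref{sol} and Hopf's lemma, (P) can be solved only along trajectories on which $f(y)\equiv0$.
\end{remark}

\begin{remark}\rm
Let $f(x,r)>0$ for $r>0$, and let $y_1\not\equiv0$. By (ii) and (iv), no control leads from $y_1$ back to $y_1$. So the target is not an equilibrium of any closed loop, and a well posed autonomous feedback cannot bring two different points of one orbit to $y_1$ in the same time $T$. This is the reason for the moving threshold.
\end{remark}

\section{The proof of Theorem \ref{main}}\label{s3}

We use three standard properties of $G$.
\begin{itemize}
\item[(G1)] If $g\in L^1_+(\Omega)$ and $g\not\equiv0$, then $g\succ0$. This is Hopf's lemma for $G\min\{g,1\}$.
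\item[(G2)] If $g_n\to0$ weakly in $L^{d+1}(\Omega)$, then $\sup_\Omega|Gg_n|/\rho\to0$. Indeed, $G$ is compact from $L^{d+1}(\Omega)$ to $C^1(\overline\Omega)$.
\item[(G3)] If $p,q\in L^1_+(\Omega)$ and $Gp\ge Gq$, then $\int p\varphi\ge\int q\varphi$ for all $\varphi\in\cS$. Indeed, by the Riesz decomposition, $\min\{\varphi,n\rho\}$ is the Green potential of a positive measure. Apply Fubini's theorem and let $n\to\infty$.
\end{itemize}

We first treat the closed loop system. We then construct the initial, final and middle parts of the threshold, and end with the necessary conditions.

\begin{lemma}\label{llin}
Let $b,c\in L^\infty_+(Q)$ with ${\rm ess\,inf}\,b>0$, let $\zeta\in L^2(Q)$, and let $\psi_0\in H^1_0(\Omega)$. The problem
$$\psi_t-b\Delta\psi+c\psi=\zeta,\qquad\psi(0)=\psi_0,$$
has a unique solution in $\cW$, and
\begin{equation}\label{en}
|\nabla\psi(t)|_2^2+\int_0^t\!\!\int_\Omega b|\Delta\psi|^2\le|\nabla\psi_0|_2^2+\int_0^t\!\!\int_\Omega\frac{(\zeta-c\psi)^2}b.
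\end{equation}
If $\zeta,\psi_0\ge0$, then $\psi\ge0$. If $0\le\zeta\le1$ and $\psi_0=0$, then $\psi\le T$.
\end{lemma}

\begin{proof}
Multiplication by $-\Delta\psi$ gives \eqref{en}. With Gronwall's lemma, this gives uniqueness and a bound in $\cW$ which depends on $b,c$ only through their upper and lower bounds. For smooth coefficients and data, existence and the maximum principle are classical. In general, approximate $b,c$ a.e., and $\zeta,\psi_0$ in norm, by smooth functions with the same pointwise bounds. Then pass to the weak limit in $\cW$.
\end{proof}

\begin{lemma}\label{lcomp}
{\rm(a)} Let $U\in\cW$ satisfy $U(0)\le0$, and $U_t\le0$ a.e.\ on $\{\Delta U<0\}$. Then $U\le0$.

{\rm(b)} Let $z,v,g,\ell\in L^2(Q)$ and $z_0\in L^2(\Omega)$ satisfy
$$Gz(t)+\int_0^t(v+Gg-G\ell)\,ds=Gz_0\quad\mbox{for a.e. }t.$$
Assume that $zv\ge0$, $zg\ge0$, $g=0$ on $\{z=0\}$, $\ell\le0$ and $z_0\le0$. Then $z\le0$.
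\end{lemma}

\begin{proof}
(a) On $\{\Delta U<0\}$ put $b=\delta$ and $\zeta=\delta|\Delta U|$. Elsewhere put $b=1/\delta$ and $\zeta=|U_t|$. Then $U_t-b\Delta U\le\zeta$. By Lemma \ref{llin}, $U\le\psi$, where $\psi$ is the solution with these $b,\zeta$ and with $c=0$, $\psi_0=0$. By \eqref{en},
$$|\nabla\psi(t)|_2^2\le\delta\int_Q\big(|\Delta U|^2+|U_t|^2\big).$$
Let $\delta\to0$.

(b) Put $A=v/z$ and $c=\min\{g/z,n\}$ where $z\ne0$. Put $A=\infty$ and $c=0$ where $z=0$. For $0<\delta<1$, let $b=\min\{\max\{A,\delta\},\delta^{-2}\}$. Lemma \ref{llin}, with time reversed, gives $\psi\in\cW$ such that
$$\psi_t+b\Delta\psi-c\psi=-{\bf1}_{\{z>0\}},\quad\psi(T)=0,\quad0\le\psi\le T,\quad\int_Qb|\Delta\psi|^2\le\frac{C_n}\delta.$$
Since $Gz\in\cW$, we may differentiate $\int_\Omega\nabla Gz\cdot\nabla\psi$ in time. Integrating the result and using the signs of $\ell$ and $z_0$, we get
\begin{equation}\label{dual}
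\int_Qz^+\le\int_Q(v-bz)\Delta\psi+T\int_Q|cz-g|.
\end{equation}

Fix $n$ and let $\delta\to0$. We have $v-bz=0$ where $\delta\le A\le\delta^{-2}$. On $\{A>\delta^{-2}\}$ we have $|v-bz|\le|v|$, and the integral of $|\Delta\psi|^2$ over this set is at most $C_n\delta$. The rest of the first term on the right of \eqref{dual} is
$$\int_Q(\delta\Delta\psi)\,z\,(A/\delta-1)\,{\bf1}_{\{A<\delta\}}.$$
Here $\delta\Delta\psi$ is bounded in $L^2(Q)$. It tends to $0$ in distributions because $0\le\psi\le T$, so it tends to $0$ weakly in $L^2(Q)$. The other factor converges strongly in $L^2(Q)$ to $-z{\bf1}_{\{A=0\}}$. Hence the first term on the right of \eqref{dual} tends to $0$. The second tends to $0$ as $n\to\infty$, by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}\,{\rm(i)}]
Put $\beta(t,x,r)=arH(r-\theta(t,x))$ for $r\ge0$, and $\beta(t,x,r)=ar$ for $r<0$. This is a maximal monotone graph in $r$, and
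\begin{equation}\label{beta}
|w-ar|\le a|\theta|_\infty\quad\mbox{for all }w\in\beta(t,x,r).
\end{equation}
For $y\ge0$, we have $w\in\beta(y)$ exactly when $w=uy$ for some $u$ satisfying \eqref{fb}.

Let $y$ be a closed loop solution, and put $w=uy$ and $Y=Gy$. Then
$$Y_t-a\Delta Y=ay-w-Gf(y).$$
The right side is bounded, by \eqref{beta} and because
\begin{equation}\label{Gf}
0\le Gf(y)\le\alpha_0Gy\le\alpha_0Gy_0.
\end{equation}
Testing with the Dirichlet eigenfunctions shows that $Y$ is the solution in $\cW$ of this heat equation. This proves the stated regularity. Uniqueness follows from Lemma \ref{lcomp}(b), applied to the difference of two solutions.

For existence, define in $L^2(Q)$ the operator $\Lambda y=(Gy)_t$, with domain $\{y;\ Gy\in\cW,\ (Gy)(0)=Gy_0\}$. It is monotone, because
$$(\Lambda y-\Lambda\bar y,y-\bar y)=\tfrac12|\nabla G(y-\bar y)(T)|_2^2.$$
It is maximal, because $y+\Lambda y=\ell$ is the heat equation for $Gy$. For $n\ge0$, the operator $y\mapsto nGy+\beta(y)$ is maximal monotone and everywhere defined. Hence its sum with $\Lambda$ is maximal monotone. The sum is coercive by \eqref{beta}, and so it is surjective; see \cite[Chapter 2]{B10}. Thus for each $\ell\in L^2(Q)$ there is $y=R_n\ell$ with
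$$\Lambda y+nGy+\beta(y)\ni G\ell.$$
By Lemma \ref{lcomp}(b), $R_n$ is single valued and order preserving, and $R_n0\ge0$. Put $\hat y=R_00$, so that $\hat y=R_n(n\hat y)$.

Extend $f$ by $0$ to $r<0$, and for $n\ge1$ let
$$f_n(x,r)=\inf_{s\ge0}\{f(x,r-s)+ns\}.$$
These functions are nonnegative, nondecreasing and $n$-Lipschitz in $r$. They increase to $f$, locally uniformly in $r$. The iteration
$$y^0=0,\qquad y^{j+1}=R_n\big(ny^j-f_n(y^j)\big)$$
is increasing and bounded by $\hat y$, so it converges in $L^2(Q)$ to some $y^{(n)}$. The corresponding selections of $\beta$ are bounded in $L^2(Q)$, and their weak limits lie in $\beta(y^{(n)})$ by maximal monotonicity. Hence $y^{(n)}$ is a closed loop solution for $f_n$. By Lemma \ref{lcomp}(b), $y^{(n)}$ decreases to some $y\ge0$. Then $f_n(y^{(n)})\to f(y)$ in $L^2(Q)$ by dominated convergence, and the same passage to the limit shows that $y$ is a closed loop solution for $f$.
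\end{proof}

The next lemma shows that a falling threshold captures a whole set of initial states.

\begin{lemma}\label{lcap}
Let $p\in L^\infty(\Omega)$ with $p\ge\gamma>0$, let $0<\ve\le M$, and let $0<\eta<T$. Assume that $\theta(t)=p+\ve(1-t/\eta)$ on $[0,\eta]$ and that
$$\alpha_0M\eta\le\ve,\qquad a\gamma\eta\ge M|\rho|_\infty.$$
If $0\le\tilde y_0\le M$ and $G\tilde y_0\ge G(p+\ve)$, then the closed loop solution starting from $\tilde y_0$ satisfies $y(\eta)=p$.
\end{lemma}

\begin{proof}
We apply Lemma \ref{lcomp}(a) twice on $[0,\eta]$. First take $U=G(\theta-y)$. Where $\Delta U<0$ we have $y<\theta$, so $u=0$. There, by \eqref{Gf},
$$U_t=-\frac\ve\eta\,\rho+Gf(y)\le\Big(\alpha_0M-\frac\ve\eta\Big)\rho\le0.$$
Hence $Gy(\eta)\ge Gp$.

Next take $U=G(y-p)-M(1-t/\eta)\rho$. Where $\Delta U<0$ we have $y>\theta$, so $uy=ay\ge a\gamma$. There $U_t\le-a\gamma+M\rho/\eta\le0$. Hence $Gy(\eta)\le Gp$.
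\end{proof}

We turn to the final part of the threshold. Equation \eqref{obs} is the gradient flow in $L^2(\Omega)$ of the convex functional $\frac12\int|\nabla V|^2+\int y_1V^+$. So for $0<\ve\le1$ it has a unique solution $V^\ve$ with $V^\ve(0)=\ve\rho$, which lies in $\cW$ on bounded time intervals \cite[Chapter 4]{B10}.

A {\it supersolution} on $[0,S]$ is a function $W\in W^{1,1}(0,S;L^1(\Omega))$ such that $W\ge0$, $W=Gg$ for some $g\in L^1((0,S)\times\Omega)$, and $W_t-\Delta W+y_1\ge0$.

\begin{lemma}\label{lobs}
We have $V^\ve\ge0$, and $V^\ve\le W$ for every supersolution with $W(0)\ge\ve\rho$. Moreover,
\begin{equation}\label{Vb}
0\le-V^\ve_t\le y_1-\Delta V^\ve\le K:=2|y_1|_\infty+\ve.
\end{equation}
If $y_1\ge\alpha\rho$ with $\alpha>0$, then $\tau(y_1)\le1/\alpha$.
\end{lemma}

\begin{proof}
If $U=Gg$ with $g\in L^1(\Omega)$, and $k\ge0$, then $\int_{\{U>k\}}\Delta U\le0$; see \cite{BS}. Differentiating $\int_\Omega(U-k)^+$ in time gives the following rule for differences of solutions and supersolutions: if $U(0)\le k$ and $U_t-\Delta U\le0$ on $\{U>k\}$, then $U\le k$.

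Write $V=V^\ve$ and $V_t-\Delta V+y_1\chi=0$ with $\chi\in H(V)$. The rule with $k=0$, applied to $-V$ and to $V-W$, proves the first two assertions. The choice $W=\ve\rho$ gives $V(s)\le V(0)$.

Put $K_0=|y_1|_\infty+\ve$. Since $(\partial_t-\Delta)(\ve\rho-V)\le K_0$, we also have $V(0)-V(s)\le K_0s$. Now apply the rule to $\pm(V(t)-V(t+s))$, using the monotonicity of $H$. This yields $0\le-V_t\le K_0$. The identity $y_1-\Delta V=y_1(1-\chi)-V_t$ then gives \eqref{Vb}.

Finally, if $y_1\ge\alpha\rho$, then $(1-\alpha t)\rho$ is a supersolution on $[0,1/\alpha]$.
\end{proof}

\begin{lemma}\label{lland}
Let $\tau=\tau(y_1)<\infty$, $0<\ve\le1$ and $0<\eta<T$. There is a state $q$ with
\begin{equation}\label{q}
y_1+\ve\le q\le y_1+\ve+K(e^{\alpha_0\eta}-1),
\end{equation}
and a bounded solution $\theta$ of the equation in \eqref{state} on $[T-\eta,T]$, with a control $0\le u\le\tau/\eta$, which goes from $q$ to $y_1$.
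\end{lemma}

\begin{proof}
Put $\tilde V(t)=V^\ve\big(\frac\tau\eta(t-T+\eta)\big)$, $w=-\tilde V_t$ and $\tilde y=y_1-\Delta\tilde V$. Since $0\le V^\ve\le V^1$, we have $\tilde V(T)=0$. By \eqref{Vb}, $0\le w\le(\tau/\eta)\tilde y$ and $0\le\tilde y\le K$.

Monotone iteration, starting from $\tilde y$, gives a measurable solution of
$$\theta(t)=\tilde y(t)+\int_t^Tf(\theta(s))\,ds,\qquad\tilde y(t)\le\theta(t)\le Ke^{\alpha_0(T-t)}.$$
Applying $G$, we get
$$G\theta(t)=Gy_1+\int_t^T\big(w+Gf(\theta)\big)ds.$$
At $t=T-\eta$, the right side equals $Gq$, where $q=y_1+\ve+\int_{T-\eta}^Tf(\theta)\,ds$. This $q$ satisfies \eqref{q}. Since $0\le w\le(\tau/\eta)\theta$, we may take $u=w/\theta$, with $u=0$ where $\theta=0$.
\end{proof}

The central step is to convert the inequality $T<T^*$ into a finite chain of states.

\begin{lemma}\label{lchain}
Let $0<T<T^*$. There are an integer $N\ge1$ and states $p_1,\dots,p_N\in L^\infty(\Omega)$, bounded below by a positive constant, such that, with $h=T/N$ and $p_{N+1}=y_1$, we have $\alpha_0h\le\frac12$ and
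\begin{equation}\label{chain}
y_0\succ p_1,\qquad p_k-hf(p_k)\succ p_{k+1},\quad k=1,\dots,N.
\end{equation}
\end{lemma}

\begin{proof}
Choose $T'>T$ with $m(T')>0$. Taking $\phi$ constant shows that $y_0\not\equiv0$. Choose $N$ so large that $\alpha_0h\le\frac12$ and $(1-\alpha_0h)T'\ge T$.

Let $\mathcal C=\{g\in L^{d+1}(\Omega);\ g\succ0\}$. This is a convex cone. By (G2), a sequence which converges weakly to a point of $\mathcal C$ eventually lies in $\mathcal C$. In particular, $\mathcal C$ is open. For $p=(p_1,\dots,p_N)\in L^\infty_+(\Omega)^N$, put
$$E(p)=\big(y_0-p_1,\ p_1-hf(p_1)-p_2,\ \dots,\ p_N-hf(p_N)-y_1\big).$$
It suffices to find $p$ with $E(p)\in\mathcal C^{N+1}$. Indeed, by dominated convergence this property persists when a small positive constant is added to every $p_k$. Assume that there is no such $p$.

We claim that the convex hull of the range of $E$ also misses $\mathcal C^{N+1}$. Consider a finite convex combination $\sum_i\lambda_iE(p^i)$. Divide $[0,1)$ into intervals $I_i$ of lengths $\lambda_i$. Let $\chi_{n,i}$ be the indicator function of the set where the fractional part of $nx_1$ lies in $I_i$. Since $E$ acts pointwise in $x$,
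$$E\Big(\sum_i\chi_{n,i}\,p^i\Big)=\sum_i\chi_{n,i}\,E(p^i)\longrightarrow\sum_i\lambda_iE(p^i)\quad\mbox{weakly as }n\to\infty.$$
If the limit were in $\mathcal C^{N+1}$, the left side would be in $\mathcal C^{N+1}$ for large $n$. This proves the claim.

By the Hahn--Banach theorem, there are $\phi_0,\dots,\phi_N\in L^{(d+1)/d}(\Omega)$, not all zero, which define a functional that is nonnegative on $\mathcal C^{N+1}$ and nonpositive on the range of $E$. The closure of $\mathcal C$ contains $\zeta$ and $-\Delta\zeta$ for every nonnegative $\zeta\in C_c^\infty(\Omega)$. Hence $\phi_k\in\cS$ for all $k$. Moreover, for every $p$,
$$\int_\Omega(y_0\phi_0-y_1\phi_N)+\sum_{k=1}^N\int_\Omega\big((\phi_k-\phi_{k-1})p_k-h\phi_kf(p_k)\big)\le0.$$
Enumerate the nonnegative rationals, starting with $0$, and let $p_k(x)$ maximize the $k$-th integrand among the first $j$ of them. As $j\to\infty$, monotone convergence gives
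\begin{equation}\label{sep}
\int_\Omega(y_0\phi_0-y_1\phi_N)+\sum_{k=1}^N\int_\Omega F(x,h\phi_k,\phi_k-\phi_{k-1})\le0.
\end{equation}

By \eqref{hyp}, $F(x,s,\sigma)=\infty$ when $\sigma>\alpha_0s$. Therefore
\begin{equation}\label{ratio}
\phi_{k-1}\ge(1-\alpha_0h)\phi_k,\qquad k=1,\dots,N.
\end{equation}
It follows that $\phi_0\not\equiv0$, and so $\phi_0>0$ in $\Omega$. Then $\int y_0\phi_0>0$, and \eqref{sep} forces $\phi_N\not\equiv0$.

Put $h'=T'/N$, and let $\phi\in\cS_{T'}$ interpolate the values $\phi(kh')=\phi_k$ affinely. On the $k$-th interval, \eqref{ratio} gives $h'\phi\ge h'(1-\alpha_0h)\phi_k\ge h\phi_k$. The function $F$ is positively homogeneous in $(s,\sigma)$ and nonincreasing in $s$. So on this interval
$$h'F(x,\phi,\phi_t)=F(x,h'\phi,\phi_k-\phi_{k-1})\le F(x,h\phi_k,\phi_k-\phi_{k-1}).$$
By \eqref{sep}, $J_{T'}(\phi)\le0$. But $J_{T'}(\phi)\ge m(T')\int\phi_N>0$, a contradiction.
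\end{proof}

\begin{proof}[Proof of Theorem \ref{main}\,{\rm(ii)}]
If $T^*>0$, then \eqref{chain} gives $y_0\succ y_1$.

Conversely, let $y_0\succ y_1$ with margin $\kappa$. If $\phi\in\cS_T$ and $J_T(\phi)<\infty$, then $\phi_t\le\alpha_0\phi$, so
\begin{equation}\label{gron}
\phi(t)\ge e^{-\alpha_0T}\phi(T),\qquad0\le t\le T.
\end{equation}
Let $\int\phi(T)=1$. Since $F\ge0$, (G3) gives
$$J_T(\phi)\ge\int_\Omega(e^{-\alpha_0T}y_0-y_1)\phi(T)\ge\kappa-\alpha_0T|y_0|_\infty.$$
Hence $m(T)>0$ for small $T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}\,{\rm(iii)}]
Take the chain of Lemma \ref{lchain}. Let $\kappa\le1$ be a common margin for the relations \eqref{chain}, and put
$$\ve=\kappa/3,\qquad p_k'=p_k-hf(p_k)\ge\tfrac12p_k,\qquad L=\max\{M,|y_1|_\infty+1,|p_1|_\infty,\dots,|p_N|_\infty\}.$$
Choose $\eta>0$ so small that
$$(N+2)\eta<T,\qquad K(e^{\alpha_0\eta}-1)\le\ve,\qquad\alpha_0L\eta\le\ve.$$
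Put $h_0=(T-(N+2)\eta)/N\in(0,h)$.

On $[0,\eta]$ let $\theta(t)=p_1+\ve(1-t/\eta)$. On $[T-\eta,T]$ let $\theta$ be the solution given by Lemma \ref{lland}; its initial state satisfies $y_1+\ve\le q\le y_1+2\ve$. On $[\eta,T-\eta]$ let $\theta$ be the piecewise affine path through
$$p_1,\ p_1',\ p_2,\ p_2',\ \dots,\ p_N,\ p_N',\ q.$$
Each segment from $p_k$ to $p'_k$ takes time $h_0$, and each of the other segments takes time $\eta$.

On $[\eta,T-\eta]$ define $w=-G(\theta_t+f(\theta))$. On the segment from $p_k$ to $p_k'$ we have $\theta\le p_k$, so
$$w=G\Big(\frac h{h_0}f(p_k)-f(\theta)\Big)\ge0.$$
Along each of the other segments the potential $G\theta$ drops by at least $\ve\rho$, and $\theta\le L$. So there
$$w\ge(\ve/\eta-\alpha_0L)\rho\ge0.$$
On $[\eta,T-\eta]$, the function $w$ is bounded and $\theta$ is bounded below by a positive constant. Thus $w/\theta$ is a bounded nonnegative control. Together with Lemma \ref{lland}, this shows that $\theta$ is a solution on $[\eta,T]$ which goes from $p_1$ to $y_1$, with a bounded control $u^*\ge0$.

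Choose $a_0\ge|u^*|_\infty$ with $a_0\eta\,{\rm ess\,inf}\,p_1\ge M|\rho|_\infty$, and let $a\ge a_0$. Then $u^*\in[0,a]=aH(0)$. Hence $\theta$ is itself the closed loop solution on $[\eta,T]$ with initial state $p_1$.

If $\tilde y_0$ satisfies \eqref{class}, then $G\tilde y_0\ge G(p_1+\ve)$. By Lemma \ref{lcap}, the closed loop solution starting from $\tilde y_0$ satisfies $y(\eta)=p_1$. By uniqueness, $y=\theta$ on $[\eta,T]$, and so $y(T)=y_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}\,{\rm(iv)}]
Let $y$ be a solution with $y(T)=y_1$, and let $\varphi\in\cS$. By \eqref{sol} and (G3), the function
$$t\mapsto\int_\Omega\Big(y(t)+\int_0^tf(y)\,ds\Big)\varphi\,dx$$
is nonincreasing on a set of full measure which contains $0$ and $T$. It is bounded by $\int y_0\varphi<\infty$. Each $\psi\in\cS_T$ is a finite sum of such functions $\varphi$, multiplied by nonnegative hat functions of $t$. Integration by parts in $t$ therefore gives
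\begin{equation}\label{weak}
\int_\Omega\big(y_1\psi(T)-y_0\psi(0)\big)\le\int_Q\big(y\psi_t-f(y)\psi\big),
\end{equation}
and all these integrals converge absolutely.

Let $0<S<T$. Take $\phi\in\cS_S$ with $\int\phi(S)=1$ and $J_S(\phi)<\infty$. We bound $J_S(\phi)$ below by a positive number independent of $\phi$. This gives $m(S)>0$, and hence $T\le T^*$.

Suppose first that $f(y)\not\equiv0$. This is automatic if $y_0\not\equiv0$ and $f(x,r)>0$ for $r>0$. Put $\lambda=T/S>1$ and $\bar y(t)=y(\lambda t)$. Apply \eqref{weak} with $\psi(t)=\phi(t/\lambda)$, and use $F(x,\phi,\phi_t)\ge\bar y\phi_t-f(\bar y)\phi$. With \eqref{gron} we obtain
$$J_S(\phi)\ge(\lambda-1)\int_0^S\!\!\int_\Omega f(\bar y)\phi\ge(\lambda-1)e^{-\alpha_0S}\int_\Omega g\,\phi(S),\qquad g=\int_0^Sf(\bar y)\,dt.$$
By (G1), $g\succ0$ with some margin $\kappa$. By (G3), $\int g\phi(S)\ge\kappa$, as required.

Suppose next that $f(y)\equiv0$ and that $y_0\succ y_1$ with margin $\kappa$. For a.e.\ fixed $s$ we have $F(x,\phi,\phi_t)\ge y(s)\phi_t$. Hence, by (G3),
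$$J_S(\phi)\ge\int_\Omega(y_0-y(s))\phi(0)+\int_\Omega(y(s)-y_1)\phi(S)\ge\int_\Omega(y(s)-y_1)\phi(S).$$
As $s\to0$, $y(s)\to y_0$ in distributions. The function $\phi(S)$ is nonnegative and lower semicontinuous, so $\liminf_{s\to0}\int y(s)\phi(S)\ge\int y_0\phi(S)$. Thus $J_S(\phi)\ge\int(y_0-y_1)\phi(S)\ge\kappa$.

It remains to estimate $\tau(y_1)$ when $y_0\ge\alpha\rho$. Let $a>|u|_\infty$ and
$$W(t)=\int_t^Te^{\alpha_0(s-T)}uy\,ds.$$
By \eqref{sol}, for a.e.\ $t$ and for $t=0$,
$$W(t)=G\Big(e^{\alpha_0(t-T)}y(t)-y_1+\int_t^Te^{\alpha_0(s-T)}\big(\alpha_0y-f(y)\big)ds\Big).$$
The last integral is nonnegative. Hence, with $\alpha'=\alpha e^{-\alpha_0T}$,
$$y_1-\Delta W\ge e^{\alpha_0(t-T)}y\ge-W_t/a,\qquad y_1-\Delta W(0)\ge\alpha'\rho.$$
Define $\tilde W(s)=W(0)+(1-\alpha's)\rho$ for $0\le s\le1/\alpha'$, and $\tilde W(1/\alpha'+at)=W(t)$ for $0\le t\le T$. The two inequalities show that $\tilde W$ is a supersolution. It satisfies $\tilde W(0)\ge\rho$ and $\tilde W(1/\alpha'+aT)=0$. By Lemma \ref{lobs}, $\tau(y_1)\le aT+1/\alpha'$. Let $a\to|u|_\infty$.
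\end{proof}

\section{The proof of Theorems \ref{short} and \ref{formula}}\label{s4}

\begin{proof}[Proof of Theorem \ref{short}]
Take $\ve=\kappa/3$ and $\eta=T/2$ in Lemma \ref{lland}. Then $K\le7M/3$ and $\alpha_0\eta\le\kappa/(8M)\le1/8$. Since $e^s-1\le8s/7$ on $[0,1/8]$, we get $K(e^{\alpha_0\eta}-1)\le\ve$. By \eqref{q}, $q\ge\ve$ and $q+\ve\le y_1+\kappa$.

Let $\theta$ be given by Lemma \ref{lland} on $[\eta,T]$, and let $\theta(t)=q+\ve(1-t/\eta)$ on $[0,\eta]$. The hypotheses of Lemma \ref{lcap} hold with $p=q$ and $\gamma=\ve$, so $y(\eta)=q$. Since $a\ge\tau(y_1)/\eta$, the function $\theta$ is a closed loop solution on $[\eta,T]$. By uniqueness, $y=\theta$ there, and $y(T)=y_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{formula}]
(a) Put $\mu=\inf_\Omega Gy_0/Gy_1$. Since $y_0\succ y_1$ and $y_1$ is bounded, $\mu>1$. By hypothesis, $F(x,s,\sigma)=\infty$ when $\sigma>cs$. So \eqref{gron} holds with $c$ in place of $\alpha_0$, and
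$$J_T(\phi)\ge\int_\Omega(e^{-cT}y_0-y_1)\phi(T).$$
If $e^{cT}<\mu$, then $G(e^{-cT}y_0-y_1)\ge(e^{-cT}-\mu^{-1})Gy_0$. By (G1) and (G3), $m(T)>0$.

Conversely, let $T<T^*$. From \eqref{chain} and $f(x,r)\ge cr$ we get
$$Gy_1\le(1-ch)^NGy_0\le e^{-cT}Gy_0.$$
Hence $e^{cT}\le\mu$.

(b) The function $\check f$ is convex and satisfies \eqref{hyp}. It is therefore nondecreasing and Lipschitz. It gives the same $T^*$ as $f$, so we may assume $f=\check f$. Since $y_0\succ y_1$ and one of these states is constant, $s_0>s_1$. Put $I=\int_{s_1}^{s_0}dr/f(r)$.

Let $T<I$, and let $s(t)$ solve $s'=-f(s)$ with $s(0)=s_0$. Then $s(T)>s_1$. Choose $r=s(t)$ in \eqref{F}. For $\int\phi(T)=1$, (G3) gives
$$J_T(\phi)\ge\int_\Omega(y_0-s_0)\phi(0)+\int_\Omega(s(T)-y_1)\phi(T)\ge s(T)-s_1>0.$$
Hence $T^*\ge I$.

For the reverse inequality we may assume $I<\infty$. Since $f$ is Lipschitz, this implies $f(s_1)>0$. Let $T<T^*$, take the chain \eqref{chain}, and fix $x\in\Omega$. The map $p\mapsto Gp(x)/\rho(x)$ is integration against a probability measure. By Jensen's inequality, the numbers $r_k=Gp_k(x)/\rho(x)$ satisfy $r_{k+1}<r_k-hf(r_k)$. Since $f$ is nondecreasing, $\int_{r_{k+1}}^{r_k}dr/f(r)\ge h$. Summing over $k$, we find
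$$T\le\int_{Gy_1(x)/\rho(x)}^{Gy_0(x)/\rho(x)}\frac{dr}{f(r)}.$$
One of the two limits does not depend on $x$, so the infimum of the right side over $x$ is $I$. Therefore $T^*\le I$.
\end{proof}

\end{document}
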